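# The price of epistasis in conditional Gaussian graphical models for experimental crosses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Gaussian graphical models describe the dependence among gene expression levels after genetic effects are removed. Existing rates suggest that this adjustment costs little. We determine its cost in a densely genotyped cross in which up to $r$ loci may interact. Genotypes follow Haldane's model with a known map and chromosome lengths $G_c\ge1$ Morgans, and genetic values are sub-exponential. For a sparse, well-conditioned concentration matrix, a sufficiently dense map and a sufficiently large sample, we prove that adjustment multiplies the minimax squared Frobenius error by a factor of order $(\sum_cG_c)(\sum_cG_c^2)^{r-1}$. For total length $G$, this is $G^r$ when the chromosomes have unit length and $G^{2r-1}$ when there is one chromosome. For a fixed genome and a fixed number of genes, we also find the exact local minimax risk near zero genetic effects. Its ratio to the risk with known effects is $1+G$ for additive effects and increases to $e^G$ as $r$ grows. This exact bound persists when only $\sqrt n\log^7n$ coefficients may be nonzero, where $n$ is the sample size.

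*Key words and phrases:* eQTL, epistasis, Gaussian graphical model, linkage, minimax lower bound.

## 1. Introduction

In a genetical genomics experiment, genotypes and expression levels are recorded on the same individuals. Two transcripts may then be correlated merely because they respond to the same loci. Yin and Li (2011) addressed this with the sparse conditional Gaussian graphical model (*cGGM*), in which $p$ expression levels have mean $\Gamma\mathbf x$ given $q$ markers $\mathbf x$, and have concentration matrix $\Theta$. With $n$ individuals, their squared error rates are $(p+s)\log p/n$ for $\Theta$ and $k\log(pq)/n$ for $\Gamma$. Here $s$ counts the nonzero off-diagonal entries of $\Theta$ and $k$ the nonzero entries of $\Gamma$. The first rate is the one available when there are no genetic effects at all.

Two features of their motivating problem are not visible in these rates. The genetic architecture may involve interactions among loci, or epistasis. In addition, the data come from a cross, in which neighboring markers are nearly identical: their 2,956 yeast markers, typed on 112 segregants, were merged into 585 blocks. Interactions are easily entered into the *cGGM* as further covariates. It is much less clear how well $\Theta$ can then be estimated.

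Later work on covariate adjustment has refined the upper bounds [Cai et al. (2013), Lv, Cui and Liu (2022)]. In particular, Chen et al. (2016) estimate an entry of $\Theta$ as efficiently as if $\Gamma$ were known. They assume well-conditioned covariates and $o(\sqrt n/\log q)$ effects per gene, and they establish optimality by comparison with the model without covariates [Cai, Liu and Zhou (2016)]. Without sparsity, residual variances and covariances can be estimated by moment methods [Dicker (2014), Tan, Romon and Bellec (2022), Hu, Li and Li (2025)]. Verzelen and Gassiat (2018) give minimax lower bounds for a single response, with sparse or dense coefficients. Their bounds concern Gaussian covariates and are governed by the number of covariates. We know of no lower bound that accounts for linkage or for the order of interaction.

In this paper we give such bounds and show that they are attained. The obstruction comes from tightly linked loci with opposite effects. Consider a term $(x_j-x_{j-1})g(\mathbf x)$, where $j-1$ and $j$ are adjacent markers and $g$ has degree $r-1$. It affects only the individuals who recombine between the two markers. On a dense map there is rarely more than one such individual, so a sum of these terms resembles independent noise. Its variance is a sum, over the individual's crossovers, of polynomials of degree $2r-2$. We show that the efficiency bound for $\Theta$ is determined by how closely such sums can approximate a constant.

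Section 2 presents the model and an estimator that does not fit $\Gamma$. Section 3 gives the minimax rate in high dimensions and the exact efficiency bound in fixed dimension. Section 4 is a brief discussion. All proofs are in the Appendix.

## 2. The *cGGM* in a cross and penalized estimation

### 2.1. The genotype model

The genome consists of finitely many chromosomes, with lengths $G_c\ge1$ Morgans. Put
$$G=\sum_cG_c,\qquad V=\sum_cG_c^2,\qquad \kappa_r=GV^{r-1}.$$
Following Haldane (1919), crossovers form a Poisson process of unit rate. We write $N(I)$ for their number in an interval $I$, and $N$ for their total number. The genotype $x(t)\in\{-1,1\}$ starts from an independent uniform sign on each chromosome and changes sign at every crossover. This is the usual model for haploid segregants or a backcross.

A *map* is a known set of distinct loci $t_1,\ldots,t_q$, listed in order along the chromosomes. We observe $\mathbf x=(x_1,\ldots,x_q)$ with $x_j=x(t_j)$. The map has *mesh at most $h$* if every closed interval of length $h$ in a chromosome contains a marker.

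### 2.2. The conditional model with interactions

For $A\subset\{1,\ldots,q\}$, let $x_A=\prod_{j\in A}x_j$. We observe $n$ independent copies $(\mathbf x_i,\mathbf y_i)$ from the model
$$\mathbf y\mid\mathbf x\sim\mathcal N_p(m(\mathbf x),\Sigma),\qquad m_\alpha(\mathbf x)=\sum_{|A|\le r}\gamma_{\alpha A}x_A,\qquad\Theta=\Sigma^{-1}.\tag{1}$$
This is the *cGGM* with covariates $x_A$ and coefficient matrix $\Gamma=(\gamma_{\alpha A})$. The additive model, with an intercept, is the case $r=1$.

For a random variable, $\|\cdot\|_\nu$ is the $L^\nu$ norm. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. We use two parameter classes.

- $\mathcal M_r(B)$ contains the means in (1) with $\|m_\alpha\|_\nu\le B\nu$ for all $\alpha$ and all integers $\nu\ge2$. It places no limit on the number of effects.
- $\mathcal T(d)$, for an integer $d\ge1$, contains the concentration matrices with eigenvalues in $[1/2,2]$ and at most $d$ nonzero off-diagonal entries per row.

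### 2.3. An estimator that does not fit the genetic effects

Let $\mathbf x'$ be an independent copy of $\mathbf x$. Suppose that a weight $w$ and a symmetric kernel $K$ satisfy
$$Ew(\mathbf x)=1,\qquad E\{w(\mathbf x)f(\mathbf x)g(\mathbf x)\}=E\{K(\mathbf x,\mathbf x')f(\mathbf x)g(\mathbf x')\}\tag{2}$$
for all polynomials $f,g$ of degree at most $r$. Then
$$\hat\Sigma=\frac1n\sum_iw(\mathbf x_i)\mathbf y_i\mathbf y_i^\top-\frac1{n(n-1)}\sum_{i\ne l}K(\mathbf x_i,\mathbf x_l)\mathbf y_i\mathbf y_l^\top\tag{3}$$
is unbiased for $\Sigma$, whatever $\Gamma$ may be. The use of cross-products between individuals goes back to Haseman and Elston (1972), and the choice $w=1$ gives an estimator of the type studied by Dicker (2014). That choice makes $EK^2$ at least the number of covariates. We choose $w$ so that $K$ remains small on every map.

Call marker $j$ *linked* if it is not the first on its chromosome. For a linked marker, set
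$$h_j=t_j-t_{j-1},\quad a_j=\tanh h_j,\quad R_j=1\{x_j\ne x_{j-1}\},\quad z_j=\frac{x_j-e^{-2h_j}x_{j-1}}{(1-e^{-4h_j})^{1/2}}.$$
For a first marker, set $a_j=1$ and $z_j=x_j$. Let $z_A=\prod_{j\in A}z_j$.

Fix a smooth even function $\varphi$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Set $\varphi(s-t)=0$ for loci on different chromosomes. A tuple of loci is *balanced* if every chromosome contains an even number of its entries. Define
$$W_D(s_1,\ldots,s_D)=1\{\text{balanced}\}\times\begin{cases}1,&D<2r,\\ 1-\prod_{i<l}\{1-\varphi(s_i-s_l)\},&D=2r.\end{cases}$$
Let $\Lambda$ be the linear functional with $\Lambda(x_A)=W_{|A|}((t_j)_{j\in A})$ for $|A|\le2r$. When all $h_j\le1$, take
$$w=\sum_{|A|\le2r}\Lambda(z_A)z_A,\qquad K(\mathbf x,\mathbf x')=\sum_{|A|,|A'|\le r}\Lambda(z_Az_{A'})z_A(\mathbf x)z_{A'}(\mathbf x').\tag{4}$$
If the map has longer gaps, insert auxiliary loci, form (4), and take conditional expectations given the observed markers.

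Finally, we insert $\hat\Sigma$ in the penalized likelihood and solve the convex problem
$$\hat\Theta=\mathop{\arg\min}_{I/2\preceq\Theta\preceq2I}\Big\{-\log\det\Theta+\operatorname{tr}(\hat\Sigma\Theta)+\rho\sum_{\alpha,\beta}|\theta_{\alpha\beta}|\Big\}.\tag{5}$$

## 3. Theoretical properties

### 3.1. The minimax rate

The constants in our first result do not depend on the genome or the map, both of which may vary with $n$.

**Theorem 1.** *Fix $r\ge1$ and $B>0$. There are constants $C_0$ and $C$, depending only on $r$ and $B$, with the following properties.*

*(i) Let $n,p\ge2$ and $n\ge\log^{4r+8}(np)$, and take $\rho=C_0(\kappa_r\log p/n)^{1/2}$. For every map and every $(m,\Theta)\in\mathcal M_r(B)\times\mathcal T(d)$, with probability at least $1-p^{-2}$,*
$$\|\hat\Theta-\Theta\|_F^2\le C\kappa_r\frac{pd\log p}{n}.$$

*(ii) Let $p\ge C$, $d\le\sqrt p$ and $n\ge Cd^2G^2\kappa_r\log^3p$, and let the map have mesh at most $1/(nG\kappa_r)$. Then every estimator $\tilde\Theta$ satisfies*
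$$\sup_{\mathcal M_r(B)\times\mathcal T(d)}\operatorname{pr}\Big(\|\tilde\Theta-\Theta\|_F^2\ge\frac{\kappa_r}{C}\frac{pd\log p}{n}\Big)\ge\frac13.$$

In this range, $n$ segregants are worth about $n/\kappa_r$ observations with known genetic effects. The table gives $\kappa_r$ for two genomes of the same total length.

| Genome | Additive | Pairwise interactions | Order $r$ |
|---|---|---|---|
| $G$ chromosomes of unit length | $G$ | $G^2$ | $G^r$ |
| One chromosome of length $G$ | $G$ | $G^3$ | $G^{2r-1}$ |

With additive effects only the total length matters. With epistasis, long chromosomes are more costly than short ones, although distant loci on a chromosome are almost independent. The reason is that $1-x(s)x(t)$ is a sum over the crossovers between $s$ and $t$, however far apart these loci are. No such identity holds across chromosomes.

### 3.2. The exact efficiency bound

Let $\mathcal P_D$ be the space of polynomials of degree at most $D$ in the values of $x(\cdot)$ at finitely many arbitrary loci. Define
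$$\mathcal H_r=\operatorname{span}\{N(I)g:\ I\text{ an interval},\ g\in\mathcal P_{2r-2}\},\qquad \frac1{\kappa_r^*}=\inf_{f\in\mathcal H_r}E(1-f)^2.$$
The number $\kappa_r^*$ depends only on $r$ and the chromosome lengths.

**Proposition 1.** *We have $\kappa_1^*=1+G$, and $\kappa_r^*$ is nondecreasing in $r$ with limit $e^G$. Moreover, $\kappa_r/C\le\kappa_r^*\le C\kappa_r$ for a constant $C$ depending only on $r$.*

Fix a positive definite matrix $\Sigma_0$ with inverse $\Theta_0=(\theta^0_{\alpha\beta})$. With $\eta_n=(\log n)^{-2}$, let
$$\mathcal U_n=\{(m,\Sigma):m\in\mathcal M_r(\eta_n),\ \|\Sigma-\Sigma_0\|\le\eta_n\}.$$
Let $\mathcal U_n^{\rm sp}$ be the subset on which $\Gamma$ has at most $\sqrt n\log^7n$ nonzero entries.

**Theorem 2.** *Fix the genome, $r$, $p$ and $\Sigma_0$, and consider maps of mesh $o(1/n)$. For all $\alpha,\beta$,*
$$\lim_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\mathcal U_n}\ nE(\tilde\theta-\theta_{\alpha\beta})^2=\kappa_r^*\{\theta^0_{\alpha\alpha}\theta^0_{\beta\beta}+(\theta^0_{\alpha\beta})^2\}.$$
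*The same limit holds with $\mathcal U_n^{\rm sp}$ in place of $\mathcal U_n$.*

The expression in braces is the efficiency bound when $\Gamma$ is known, so $\kappa_r^*$ is the exact local price of adjustment. The lower bound extends to any larger parameter class.

When $q$ is polynomial in $n$, the class $\mathcal U_n^{\rm sp}$ satisfies $k\log^l(pq^r)/n\to0$ for every fixed $l$. It thus lies well within the sparsity range considered by Yin and Li (2011). Their rate for $\Theta$ has an unspecified constant and is not contradicted. Theorem 2 shows, however, that any such guarantee covering dense maps has a constant that grows with the genome at least in proportion to $GV^{r-1}$, whichever penalty or algorithm is used.

## 4. Conclusions and discussion

For interactions of a given order in a densely typed cross, the price of adjustment is a polynomial in the chromosome lengths, up to constants. In fixed dimension we have identified it exactly near zero genetic effects. Sparsity slightly above $\sqrt n$ does not reduce it.

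The results have some limits. The high-dimensional lower bound uses nonsparse effects and requires $n\ge Cd^2G^2\kappa_r\log^3p$. We have not determined the rate for smaller samples. For $r\ge2$, we know $\kappa_r^*$ through its variational definition and its order, but not in closed form. We have also assumed a known map and no crossover interference. It would be useful to learn how interference changes the bounds.

## Appendix: Proofs

We write $\kappa=\kappa_r$. In Sections A.1–A.5, the positive constants $c,C$ depend only on $r$ and $B$. In Sections A.6 and A.7 they may depend on any quantity held fixed.

### A.1. An orthonormal basis and a moment bound

For martingale differences $d_j$ and $\nu\ge2$, Theorem 4.1 of Pinelis (1994) gives the first inequality in
$$\Big\|\sum_jd_j\Big\|_\nu\le C\sqrt\nu\Big\|\Big(\sum_jE_{j-1}d_j^2\Big)^{1/2}\Big\|_\nu+C\nu\big\|\max_j|d_j|\big\|_\nu\le C'\nu\Big(\sum_j\|d_j\|_\nu^2\Big)^{1/2}.\tag{6}$$
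The constants are absolute. The second inequality follows from the inequalities of Minkowski and Jensen, and from $\max_j|d_j|^\nu\le\sum_j|d_j|^\nu$.

The $z_j$ are martingale differences. For a linked marker, $z_j^2$ equals $a_j$ if $R_j=0$ and $1/a_j$ if $R_j=1$. Hence every $z_j^2$ is independent of $x_1,\ldots,x_{j-1}$, with $Ez_j^2=1$ and $E|z_j|^\nu\le a_j^{1-\nu/2}$.

**Lemma 1.** *(a) The $z_A$ with $|A|\le D$ form an orthonormal basis of the polynomials in $\mathbf x$ of degree at most $D$.*

*(b) Partition the markers into cells, each with $\sum a_j\le2$, and let $\mathcal S$ be a set of $D$-tuples of cells. Suppose that $|c_{j_1\cdots j_D}|\le\prod_i a_{j_i}^{1/2}$, and that $c_{j_1\cdots j_D}=0$ unless the corresponding tuple of cells is in $\mathcal S$. Then, for $\nu\ge2$,*
$$\Big\|\sum_{j_1<\cdots<j_D}c_{j_1\cdots j_D}z_{j_1}\cdots z_{j_D}\Big\|_\nu\le(C\nu)^D|\mathcal S|^{1/2}.$$

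*Proof.* (a) Let $j=\max(A\cup A')$. If $j$ is in only one of the sets, conditioning on the earlier markers gives $Ez_Az_{A'}=0$. If it is in both, the independent factor $z_j^2$ can be removed. Induction gives orthonormality. Since $z_A$ has degree at most $|A|$, a dimension count shows that these functions span.

(b) Use induction on $D$, the case $D=0$ being trivial. Write the sum as $\sum_j\xi_jz_j$ according to its last index, so that $\xi_j$ depends only on earlier markers. Let $F_j^2$ be the number of tuples in $\mathcal S$ that end in the cell of $j$. By induction, $\|\xi_j\|_\nu\le(C\nu)^{D-1}a_j^{1/2}F_j$. The first inequality in (6) bounds the required norm by a constant times
$$(C\nu)^{D-1}\Big\{\sqrt\nu\Big(\sum_ja_jF_j^2\Big)^{1/2}+\nu\Big(\sum_ja_jF_j^\nu\Big)^{1/\nu}\Big\}.$$
Summing within cells shows that each of the two roots is at most $(2|\mathcal S|)^{1/2}$. ∎

### A.2. Proof of Theorem 1(i)

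**Lemma 2.** *The pair $(w,K)$ of Section 2.3 satisfies (2), and $\|w\|_\nu+\|K\|_\nu\le C\nu^{2r}\sqrt\kappa$ for $\nu\ge2$. If the mesh is at most $1/2$, then $E(wR_jg)=0$ for every linked $j$ and every polynomial $g$ in $\mathbf x$ of degree at most $2r-2$.*

*Proof.* Conditioning on the observed markers preserves (2) and does not increase norms, so assume that all $h_j\le1$. By Lemma 1(a), $E(wf)=\Lambda(f)$ for every $f$ of degree at most $2r$, and (2) follows.

The identity
$$\Lambda(x_{j_1}\cdots x_{j_D})=W_D(t_{j_1},\ldots,t_{j_D}),\qquad D\le2r,\tag{7}$$
remains true when indices are repeated. Indeed, deleting two equal entries preserves balance, and the second factor of $W_{2r}$ equals 1 whenever two entries are within distance $1/2$. For the same reasons, $\Lambda(x_{j-1}x_jg)=\Lambda(g)$ if $h_j\le1/2$ and $g$ has degree at most $2r-2$. Since $R_j=(1-x_{j-1}x_j)/2$, this proves the last assertion.

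For a smooth function $f$ on the genome, let $\nabla_jf=f(t_j)$ at a first marker. At a linked marker, let
$$\nabla_jf=\frac{f(t_j)-e^{-2h_j}f(t_{j-1})}{(1-e^{-4h_j})^{1/2}}=\sqrt{a_j}\Big\{f(t_j)+\frac1{e^{2h_j}-1}\int_{t_{j-1}}^{t_j}f'\Big\}.$$
By (7), $\Lambda(z_{j_1}\cdots z_{j_D})=(\nabla_{j_1}\otimes\cdots\otimes\nabla_{j_D})W_D$. The mixed derivatives of $W_D$ are bounded on each product of chromosomes, and $h/(e^{2h}-1)\le1/2$. This coefficient is therefore at most $C\prod_ia_{j_i}^{1/2}$ in absolute value. It vanishes unless the tuple is balanced. When $D=2r$, it also vanishes unless two of the loci are on one chromosome and within distance 2.

Take as cells the intervals $[i,i+1)$ of each chromosome. Chromosome $c$ has at most $2G_c$ cells. Each has $\sum a_j\le2$, because $a_j\le1$ always and $a_j\le h_j$ at linked markers. At most $4V$ ordered pairs of cells share a chromosome, so there are at most $CV^{r-1}$ balanced tuples of any length $D<2r$. For $D=2r$, the close pair can be chosen in at most $CG$ ways, and the remaining entries are balanced. This leaves at most $CGV^{r-1}$ tuples.

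Lemma 1(b) now bounds $w$. It also bounds $K$, on regarding $(\mathbf x,\mathbf x')$ as one genotype with twice as many chromosomes. ∎

Each $\hat\sigma_{\alpha\beta}$ is a U-statistic of order two with mean $\sigma_{\alpha\beta}$. By Lemma 2 and Hölder's inequality, its kernel has $L^\nu$ norm at most $C\nu^{2r+2}\sqrt\kappa$. With $O_i=(\mathbf x_i,\mathbf y_i)$, its Hoeffding decomposition is
$$\hat\sigma_{\alpha\beta}-\sigma_{\alpha\beta}=\frac2n\sum_i\psi_1(O_i)+\binom n2^{-1}\sum_{i<l}\psi_2(O_i,O_l),$$
where $\psi_1$ and $\psi_2$ obey the same moment bound and are centered in each argument.

Take $\nu=\lceil4\log p\rceil$. Apply the first inequality in (6) to the first sum, using $\|\max_i|\psi_1(O_i)|\|_\nu\le e\|\psi_1\|_{\nu+\lceil\log n\rceil}$. Apply the second inequality twice to the double sum, first in $l$ and then in $i$ conditionally on $O_l$. We obtain
$$\|\hat\sigma_{\alpha\beta}-\sigma_{\alpha\beta}\|_\nu\le C\sqrt\kappa\Big\{\sqrt{\frac\nu n}+\frac{\log^{2r+4}(np)}n\Big\}\le C\sqrt{\frac{\kappa\log p}n}.$$
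For $C_0$ large enough, Markov's inequality and a union bound give $\max_{\alpha,\beta}|\hat\sigma_{\alpha\beta}-\sigma_{\alpha\beta}|\le\rho$ with probability at least $1-p^{-2}$.

The last step is standard [Rothman et al. (2008)]. On the feasible set of (5), the Hessian of $-\log\det$ is at least $1/4$ times the identity. On the event just obtained, comparing the objective at $\hat\Theta$ and $\Theta$ gives
$$\tfrac18\|\hat\Theta-\Theta\|_F^2\le2\rho\sum_{\theta_{\alpha\beta}\ne0}|\hat\theta_{\alpha\beta}-\theta_{\alpha\beta}|\le2\rho\sqrt{2pd}\,\|\hat\Theta-\Theta\|_F.$$
This proves part (i). ∎

### A.3. Genetic effects that imitate noise

Trading noise for a rough random mean is a familiar device in variance estimation [Wang et al. (2008), Shen et al. (2020), Verzelen and Gassiat (2018)]. Here the mean must be a polynomial of degree $r$.

Take a map of mesh at most $h\le1/G$, and a function
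$$P=1-\sum_{j\text{ linked}}R_jg_j,\tag{8}$$
where each $g_j$ is a polynomial in $\mathbf x$ of degree at most $2r-2$ whose absolute coefficients sum to at most $b$. Write each term of $g_j$ as $\gamma x_Ax_{A'}$ with $|A|,|A'|\le r-1$, and put
$$f_\pm=\tfrac14|\gamma|^{1/2}(x_j-x_{j-1})(x_A\pm x_{A'}).$$
Then $f_+^2-f_-^2=|\gamma|R_jx_Ax_{A'}$ and $f_+^2+f_-^2=|\gamma|R_j$. Collecting these functions gives features $f_l$ and signs $s_l=\pm1$ such that
$$\sum_ls_lf_l^2=1-P,\qquad\sum_{l\text{ arising from }j}f_l^2\le bR_j.\tag{9}$$
Each feature has degree at most $r$ and at most four monomials.

Given $\Sigma_0$, a number $\tau>0$ and a symmetric $\Delta$ with $\|\Delta\|\le\tau$ and $\Sigma_0+\Delta\succ0$, define a prior by
$$\Sigma=\Sigma_0+\Delta,\qquad m=\sum_l\xi_lf_l,\qquad\xi_l\sim\mathcal N_p(0,\tau I-s_l\Delta)\ \text{independently}.\tag{10}$$
Let $F_l=(f_l(\mathbf x_1),\ldots,f_l(\mathbf x_n))^\top$ and $\mathbf J=\sum_ls_lF_lF_l^\top$. Given the genotypes, and with $m$ integrated out, the stacked responses are centered Gaussian with covariance
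$$\Omega_\Delta=I_n\otimes\Sigma+\sum_lF_lF_l^\top\otimes(\tau I-s_l\Delta)=\Omega_0+(I_n-\mathbf J)\otimes\Delta.\tag{11}$$
In particular, $\Omega_\Delta\succeq I_n\otimes\Sigma$.

**Lemma 3.** *We have $E\|I_n-\mathbf J\|_F^2\le n(EP^2+2b^2nhG)$. For every $B'>0$, the prior probability that $m\notin\mathcal M_r(B')$ is at most $p\exp\{1-cB'^2/(\tau bG)\}$, where $c$ is absolute.*

*Proof.* The diagonal entries of $I_n-\mathbf J$ are the $P(\mathbf x_i)$. By (9) and the Cauchy–Schwarz inequality,
$$\sum_l|f_l(\mathbf x)f_l(\mathbf x')|\le b\sum_jR_jR_j'.\tag{12}$$
The $R_jR_j'$ are independent indicators whose means sum to at most $\sum_jh_j^2\le hG\le1$. The second moment of their sum is at most $2hG$, which proves the first assertion.

For a fixed genotype, $m_\alpha(\mathbf x)$ is Gaussian under the prior, with variance at most $2\tau bN$. Also $\|\sqrt N\|_\nu\le C\sqrt{G\nu}$. For $u\ge0$, Minkowski's integral inequality gives
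$$\big(E_\xi\|m_\alpha\|_\nu^{\nu+u}\big)^{1/(\nu+u)}\le C\{(\nu+u)\nu\tau bG\}^{1/2}\le C\nu\{(1+u)\tau bG\}^{1/2}.$$
Thus $\|m_\alpha\|_\nu$ exceeds $e$ times the right side with prior probability at most $e^{-\nu-u}$. Sum over $\alpha$ and the integers $\nu\ge2$, and take $1+u=cB'^2/(\tau bG)$. If this makes $u$ negative, the assertion is trivial. ∎

The next lemma is the source of the exponent in $\kappa_r$.

**Lemma 4.** *On every map of mesh at most $1/4$, there is a function $P$ of the form (8) with $b\le C$ and $EP^2\le C/\kappa$.*

*Proof.* Let $R=\sum_jR_j$ and $\mu=ER$. The linked intervals cover at least half of each chromosome, and both $ER_j$ and $a_j$ lie in $[h_j/2,h_j]$. Hence $G/4\le\mu\le G$. The $R_j$ are independent, so $\|1-R/\mu\|_4\le CG^{-1/2}$.

For each chromosome, put $L_c=\sum_{j\in c}a_j$ and $U_c=\sum_{j\in c}\sqrt{a_j}z_j$. Then $EU_c^2=L_c$ and $G_c/4\le L_c-1\le G_c$. Define
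$$V_0=\sum_cL_c(L_c-1),\qquad Q=\frac1{V_0}\sum_c(U_c^2-L_c),\qquad P=\Big(1-\frac R\mu\Big)Q^{r-1}.$$
We have $V_0\ge V/16$ and $\sum_cL_c^2\le4V$. Lemma 1(b) gives $\|U_c\|_\nu\le C\nu\sqrt{G_c}$. The chromosomes are independent, so (6) gives $\|Q\|_{4r}\le CV^{-1/2}$. By Hölder's inequality, $EP^2\le C/(GV^{r-1})$.

It remains to verify (8). Since $\sqrt{a_j}z_j=\{(1+a_j)x_j-(1-a_j)x_{j-1}\}/2$, we can write $U_c=\sum_{j\in c}\omega_jx_j$ with $\omega_j=(a_j+a_{j+1})/2$, where $a_{q+1}=1$. These weights are positive and sum to $L_c$. Therefore
$$1-Q=\frac2{V_0}\sum_c\ \sum_{i<l\text{ in }c}\omega_i\omega_l(1-x_ix_l),\qquad 1-x_ix_l=-2\sum_{i<j\le l}R_jx_ix_j.$$
The second identity is obtained by summing $x_j-x_{j-1}=2R_jx_j$. It follows that $1-Q=\sum_jR_j\tilde g_j$ with $\tilde g_j$ quadratic. Both $Q$ and the $\tilde g_j$ have absolute coefficient sums bounded by a constant. Finally,
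$$1-P=\frac R\mu Q^{r-1}+(1-Q)\sum_{i=0}^{r-2}Q^i,$$
which has the required form. ∎

### A.4. Proof of Theorem 1(ii)

Let $k=\lfloor p/(2d)\rfloor$, so that $k\ge p/(4d)\ge\sqrt p/4$. Consider the $dk\times dk$ matrices composed of $d^2$ permutation matrices of order $k$. There are at least $(k/e)^{d^2k}$ of them. At most $2^{d^2k}k^{d^2k/2}$ share half or more of their ones with a given matrix. For large $p$, greedy selection therefore gives at least $\exp(cpd\log p)$ matrices, any two of which share fewer than half of their ones.

Regard each as a bipartite graph on $2dk$ of the genes, with $p\times p$ adjacency matrix $\Psi$. Then $\|\Psi\|\le d$ and $\|\Psi\|_F^2\le pd$, and distinct members satisfy $\|\Psi-\Psi'\|_F^2\ge pd/2$.

Set $\delta^2=c_1\kappa\log p/n$, with $c_1$ small, and $\Theta=I+\delta\Psi$. The sample size condition gives $d\delta\le1/2$, so $\Theta\in\mathcal T(d)$. The matrix $\Delta=\Theta^{-1}-I$ satisfies $\|\Delta\|\le2d\delta$ and $\|\Delta\|_F^2\le4\delta^2pd$. Use the prior (10) with $\Sigma_0=I$, $\tau=2d\delta$ and the function $P$ of Lemma 4.

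Both $\Omega_\Delta$ and $\Omega_0$ dominate $I/2$. The Kullback–Leibler divergence between the corresponding Gaussian laws is at most its symmetrized version, which is at most $2\|\Omega_\Delta-\Omega_0\|_F^2$. By (11), Lemma 3 and the mesh condition, the divergence between the joint laws of the data is at most
$$2E\|I_n-\mathbf J\|_F^2\,\|\Delta\|_F^2\le C(n/\kappa)\delta^2pd=Cc_1pd\log p.$$
For small $c_1$ and large $p$, Fano's inequality shows that a uniformly chosen $\Psi$ is misidentified with probability at least $1/2$. Consequently, any estimator has $\|\tilde\Theta-\Theta\|_F^2\ge\delta^2pd/8$ with probability at least $1/2$ under the mixture.

A sufficiently large constant in the sample size condition makes $\tau G\log p$ as small as required. By Lemma 3, the prior then assigns probability at most $1/6$ to $m\notin\mathcal M_r(B)$. Removing that event leaves probability at least $1/3$. ∎

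### A.5. Proof of Proposition 1

Write $N_j=N((t_{j-1},t_j])$ for linked $j$. We first record an approximation that is also used in Section A.7.

Given $f\in\mathcal H_r$ and a map, move each locus appearing in $f$ to its nearest marker. Replace each $N(I)$ by the sum of the $R_j$ over marker intervals contained in $I$. The result has the form $\sum_jR_jg_j$, with the coefficient sums and the numbers of terms of the $g_j$ bounded in terms of $f$ alone. As the mesh tends to zero, it equals $f$ with probability tending to one. Both functions are bounded by a fixed multiple of $N$, so the convergence holds in $L^2$.

On fine maps, Lemma 2 gives
$$1=E\Big\{w\Big(1-\sum_jR_jg_j\Big)\Big\}\le C\sqrt\kappa\,\Big\|1-\sum_jR_jg_j\Big\|_2.$$
Passing to the limit yields $\kappa_r^*\le C\kappa$.

Conversely, take the $g_j$ of Lemma 4. The function $\sum_jN_jg_j$ belongs to $\mathcal H_r$ and differs from $1-P$ by at most $b\sum_j(N_j-R_j)$. This tends to zero in $L^2$ with the mesh. Hence $\kappa_r^*\ge\kappa/C$.

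For $r=1$, the variable $1-N/(1+G)$ is orthogonal to every $N(I)$ and has second moment $1/(1+G)$. Thus $\kappa_1^*=1+G$.

The spaces $\mathcal H_r$ increase with $r$. All their members vanish on $\{N=0\}$, so $\kappa_r^*\le e^G$. By martingale convergence, the bounded variable $1\{N>0\}/\max(N,1)$ is an $L^4$ limit of functions of finitely many loci, and these are polynomials. Multiplying by $N$ shows that $1\{N>0\}$ is in the $L^2$ closure of $\bigcup_r\mathcal H_r$. Hence $\kappa_r^*\to e^G$. ∎

### A.6. The upper bound in Theorem 2

Let $P^*$ be the residual of the constant 1 after projection on the closure of $\mathcal H_r$, and let $w^*=\kappa_r^*P^*$. Then $w^*\perp\mathcal H_r$, $Ew^*=1$ and $E(w^*)^2=\kappa_r^*$. We show that this weight has a square-integrable companion kernel.

**Lemma 5.** *There is a symmetric $K^*\in L^2$, defined on pairs of complete genotypes, such that $(w^*,K^*)$ satisfies (2) for all $f,g\in\mathcal P_r$.*

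*Proof.* Take any map. Given the markers, the $N_j$ are independent Poisson variables conditioned on their parities. Direct calculation gives
$$E(N_j\mid\mathbf x)=h_jz_j^2,\qquad E\{N_j(N_j-1)\mid\mathbf x\}=h_j^2.$$
The variables $e_j=N_j/h_j-z_j^2$ are therefore conditionally independent and centered. Their conditional variances are $1+z_j^2/h_j-z_j^4\le2$, because $a_j\le h_j$.

For $|A|,|A'|\le r$, let $T$ be the symmetric difference of $A$ and $A'$, and let $S$ be the set of linked markers in $A\cap A'$. Then
$$z_Az_{A'}=z_T\prod_{j\in S}z_j^2,\qquad |T|+2|S|\le2r.$$
Expand $z_Te_S$, where $e_S=\prod_{j\in S}e_j$. One term is $(-1)^{|S|}z_Az_{A'}$, and every other term contains a factor $N_j$. Each crossover count is a limit, in every $L^\nu$, of quadratic polynomials, namely sums of recombination indicators on finer maps. Every other term is thus $N_j$ times an $L^4$ limit of members of $\mathcal P_{2r-2}$, and is orthogonal to $w^*$. Hence
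$$|E(w^*z_Az_{A'})|=|E(w^*z_Te_S)|.$$

Conditioning on the markers and using Lemma 1(a), we have $\|\sum c_{S,T}z_Te_S\|_2^2\le2^r\sum c_{S,T}^2$ for all coefficients with $|S|\le r$. Each $(S,T)$ arises from a number of pairs $(A,A')$ that is bounded in terms of $r$ and the number of chromosomes. By duality,
$$\sum_{|A|,|A'|\le r}\{E(w^*z_Az_{A'})\}^2\le C\kappa_r^*,$$
uniformly over maps. Every finite-dimensional subspace of $\mathcal P_r$ consists of polynomials on some map. The form $(f,g)\mapsto E(w^*fg)$ therefore extends to a symmetric Hilbert–Schmidt form on the closure of $\mathcal P_r$. Such a form has an $L^2$ kernel. ∎

Let $(w,K)$ now be the conditional expectations of $(w^*,K^*)$ given the observed markers. Write (3) as $\hat\Sigma=\mathbf Y^\top\mathbf A\mathbf Y$, where $\mathbf Y$ is the $n\times p$ response matrix. The symmetric matrix $\mathbf A$ depends only on the genotypes and satisfies
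$$nE\|\mathbf A\|_F^2\le\kappa_r^*+O(1/n),\qquad E(\operatorname{tr}\mathbf A-1)^2=O(1/n).$$
Set $\tilde\Sigma=\hat\Sigma-(\operatorname{tr}\mathbf A-1)\Sigma_0$. All bounds below are uniform over $\mathcal U_n$.

Let $\zeta_n=e\eta_n\lceil8\log n\rceil$, which tends to zero, and let $\bar m_\alpha=m_\alpha1\{|m_\alpha|\le\zeta_n\}$. Markov's inequality gives $\operatorname{pr}(m_\alpha\ne\bar m_\alpha)\le n^{-8}$, and Hölder's inequality gives $\|m_\alpha-\bar m_\alpha\|_4=O(1/n)$. We will truncate the final estimator to a fixed interval containing all possible values of $\theta_{\alpha\beta}$. Its risk therefore changes by $o(1/n)$ if the data are generated with $\bar m$ in place of $m$.

For such data, write $\mathbf Y=\mathbf M+\mathbf E$ for the mean and the noise. Then
$$\tilde\Sigma-\Sigma=\{\mathbf E^\top\mathbf A\mathbf E-(\operatorname{tr}\mathbf A)\Sigma\}+(\operatorname{tr}\mathbf A-1)(\Sigma-\Sigma_0)+\{\mathbf M^\top\mathbf A\mathbf M+\mathbf M^\top\mathbf A\mathbf E+\mathbf E^\top\mathbf A\mathbf M\}.$$
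Each entry of the last term is a U-statistic whose kernel has $L^2$ norm $O(\zeta_n)$. Its mean is $O(1/n)$, by (2) and the bound on $m-\bar m$. The last two terms are thus $o(n^{-1/2})$ in $L^2$. Applying the Gaussian fourth moment formula to the first term gives, for fixed vectors $u,v$,
$$nE\{u^\top(\tilde\Sigma-\Sigma)v\}^2\le\kappa_r^*\{(u^\top\Sigma_0u)(v^\top\Sigma_0v)+(u^\top\Sigma_0v)^2\}+o(1).\tag{13}$$

Take $u,v$ to be columns $\alpha,\beta$ of $\Theta_0$. The function $\phi(S)=(S^{-1})_{\alpha\beta}+u^\top Sv$ has zero derivative at $\Sigma_0$. It is therefore $O(\eta_n)$-Lipschitz on the convex set $\{\|S-\Sigma_0\|\le\eta_n\}$. Let $\Pi$ be the Frobenius projection on this set, and put $\tilde\theta=\phi(\Pi\tilde\Sigma)-u^\top\tilde\Sigma v$. Then
$$\tilde\theta-\theta_{\alpha\beta}=-u^\top(\tilde\Sigma-\Sigma)v+O(\eta_n\|\tilde\Sigma-\Sigma\|_F).$$
Truncation can only reduce this error, so (13) proves the upper bound. ∎

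### A.7. The lower bound in Theorem 2

It suffices to treat $\mathcal U_n^{\rm sp}$. Let the map have mesh at most $h=o(1/n)$, and put $h'=\max\{h,1/(n\log n)\}$. Keeping one marker from each successive interval of length $h'$ gives a submap of mesh at most $2h'=o(1/n)$ with $O(n\log n)$ markers. The prior will use only this submap.

**Step 1: a Gaussian prior.** Fix $\epsilon>0$. The approximation in Section A.5 provides $P$ of the form (8), with $b=O(1)$ and $EP^2\le1/\kappa_r^*+\epsilon+o(1)$. It produces $O(n\log n)$ features.

Fix $T>0$. Let $D_0=\mathbf e_\alpha\mathbf e_\beta^\top+\mathbf e_\beta\mathbf e_\alpha^\top$, where the $\mathbf e_\alpha$ are coordinate vectors. Use (10) with $\Delta=tD_0$, $|t|\le T/\sqrt n$ and $\tau=2T/\sqrt n$. Write $v_0=\theta^0_{\alpha\alpha}\theta^0_{\beta\beta}+(\theta^0_{\alpha\beta})^2$. Uniformly in $t$, we have $d\theta_{\alpha\beta}/dt=-v_0+o(1)$. Since $\Omega_\Delta\succeq I_n\otimes\Sigma$, the Fisher information for $t$ satisfies
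$$\mathcal I(t)=\tfrac12E\operatorname{tr}\big[\{\Omega_\Delta^{-1}((I_n-\mathbf J)\otimes D_0)\}^2\big]\le\tfrac12E\|I_n-\mathbf J\|_F^2\operatorname{tr}\{(\Theta D_0)^2\}\le nv_0\{1/\kappa_r^*+\epsilon+o(1)\}.$$

Give $t$ the squared cosine density on its interval, whose information is $\mathcal I_0=\pi^2n/T^2$. The van Trees inequality [Gill and Levit (1995)] bounds the Bayes risk below by $(E\,d\theta_{\alpha\beta}/dt)^2/\{E\mathcal I(t)+\mathcal I_0\}$. Thus $n$ times the Bayes risk is at least
$$\frac{v_0^2}{v_0(1/\kappa_r^*+\epsilon)+\pi^2/T^2}-o(1).\tag{14}$$

**Step 2: a sparse prior.** Retain each term $\xi_lf_l$ independently with probability $\pi_n=n^{-1/2}\log^5n$, and multiply the retained terms by $\pi_n^{-1/2}$. The expected number of nonzero coefficients is $O(\sqrt n\log^6n)$. Given the selection, the proof of the second assertion of Lemma 3 applies with $b/\pi_n$ in place of $b$. Moreover, $\eta_n^2\pi_n/\tau\to\infty$. The new prior therefore gives $\mathcal U_n^{\rm sp}$ probability tending to one.

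**Step 3: the two priors are indistinguishable.** We use a truncated second moment argument, as in sparse detection [Ingster, Tsybakov and Verzelen (2010)]. With probability tending to one, every individual has at most $\log n$ crossovers, and every interval of the submap has at most $\log n$ recombinant individuals. This follows from union bounds, since the counts are Poisson or binomial with bounded means. Condition on such genotypes and on $t$. Define
$$\mathbf B_l=\Omega_\Delta^{-1/2}\{F_lF_l^\top\otimes(\tau I-s_l\Delta)\}\Omega_\Delta^{-1/2}\succeq0,\qquad\mathbf S=\sum_l\mathbf B_l,\qquad\lambda=\max_l\operatorname{tr}\mathbf B_l.$$
By (9), $\|F_l\|^2\le b\log n$ and $\sum_l\|F_l\|^2\le bn\log n$. By (12), the absolute row sums of $\sum_lF_lF_l^\top$ are at most $b\log^2n$. Using $\operatorname{tr}\mathbf S^2\le\|\mathbf S\|\operatorname{tr}\mathbf S$, we obtain
$$\lambda/\pi_n\le C\log^{-4}n,\qquad\|\mathbf S\|/\pi_n\le C\log^{-3}n,\qquad\operatorname{tr}\mathbf S^2\le C\log^3n.\tag{15}$$

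After multiplication by $\Omega_\Delta^{-1/2}$, the responses have law $\mathcal N(0,I)$ under the Gaussian prior. Under the sparse prior, their law is a mixture of $\mathcal N(0,I+\mathbf Z)$, where
$$\mathbf Z=\sum_l\chi_l\mathbf B_l,\qquad\chi_l=\pi_n^{-1}1\{l\text{ retained}\}-1.$$
The $\chi_l$ are independent and centered, with variance at most $1/\pi_n$. Call a selection *good* if
$$\pi_n^{-1}\sum_l\{\operatorname{tr}(\mathbf Z\mathbf B_l)\}^2+\operatorname{tr}(\mathbf Z^2\mathbf S)\le\epsilon_n:=(\log n)^{-1/2}.$$
We have $0\le\operatorname{tr}(\mathbf B_l\mathbf B_{l'})\le\lambda^2$ and $\mathbf B_l^2\preceq\lambda\mathbf B_l$. The left side therefore has expectation at most $\{(\lambda/\pi_n)^2+\lambda/\pi_n\}\operatorname{tr}\mathbf S^2=O(1/\log n)$. Selections are thus good with probability tending to one.

Fix a good $\mathbf Z$, and let $\mathbf Z'$ come from an independent, unrestricted selection. By (15), for large $n$ both $\mathbf S$ and $\mathbf Z'+\mathbf S$ lie between $0$ and $I/4$. Hence $\|\mathbf Z'\|\le1/4$, as also holds for $\mathbf Z$, and
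$$\mathbf Z'^2\preceq2(\mathbf Z'+\mathbf S)^2+2\mathbf S^2\preceq\mathbf Z'/2+\mathbf S.$$
Let $\ell_{\mathbf Z}$ be the likelihood ratio of $\mathcal N(0,I+\mathbf Z)$ to $\mathcal N(0,I)$, and let $E_0$ denote expectation under the latter. Gaussian integration, as in Cai and Zhou (2012), and the power series for the logarithm give
$$E_0(\ell_{\mathbf Z}\ell_{\mathbf Z'})=\det(I-\mathbf Z\mathbf Z')^{-1/2}\le\exp\{\tfrac12\operatorname{tr}(\mathbf Z\mathbf Z')+\tfrac12\operatorname{tr}(\mathbf Z^2\mathbf Z'^2)\}\le\exp\Big\{\sum_l\chi_l'c_l+\tfrac12\operatorname{tr}(\mathbf Z^2\mathbf S)\Big\},$$
where $c_l=\operatorname{tr}\{(\mathbf Z/2+\mathbf Z^2/4)\mathbf B_l\}$.

Since $|c_l|\le\lambda\le\pi_n$, we have $|\chi_l'c_l|\le1$ and hence $E\exp(\chi_l'c_l)\le\exp(c_l^2/\pi_n)$. Also,
$$\sum_lc_l^2/\pi_n\le\pi_n^{-1}\sum_l\{\operatorname{tr}(\mathbf Z\mathbf B_l)\}^2+(\lambda/\pi_n)\operatorname{tr}(\mathbf Z^2\mathbf S)\le\epsilon_n.$$
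It follows that $E_{\mathbf Z}(1\{\text{good}\}\ell_{\mathbf Z})$ has $E_0$-mean tending to one and second moment at most $e^{2\epsilon_n}$. It therefore tends to one in $L^2$. All these bounds are uniform in $t$ and in the genotypes on which we conditioned. The total variation distance between the two joint laws of $t$ and the data thus tends to zero.

**Step 4: conclusion.** Under either prior, an estimator may be truncated to the range of $\theta_{\alpha\beta}(t)$ without increasing its loss. This range has length $O(n^{-1/2})$, so $n$ times the loss is then bounded. By Step 3, the bound (14) holds for the sparse prior. By Step 2, it also holds after that prior is conditioned on $\mathcal U_n^{\rm sp}$. Letting $n\to\infty$, then $T\to\infty$ and $\epsilon\to0$, gives the lower bound $\kappa_r^*v_0$. ∎
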